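# CONSTRAINT QUALIFICATIONS AND THE EXISTENCE OF CONVERGENT RESOLVENT METHODS FOR COUPLED GENERALIZED MIXED EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sum of two monotone generalized mixed equilibrium problems, posed on closed convex sets $C$ and $K$ in separable Hilbert spaces and linked by a bounded linear operator $A$. It includes the minimization of $\varphi(x)+\psi(Ax)$. We ask when some method that uses the two resolvents separately converges to a solution on every solvable instance. In finite dimensions, if $A(C)\cap K$ has more than one point, such a method exists if and only if $A(\operatorname{ri}C)\cap\operatorname{ri}K\neq\emptyset$. Under these assumptions the classical constraint qualification is therefore necessary, even for randomized methods with a fixed positive success probability. If $C$ is bounded and the feasible set is noncompact and lies in a proper face of $C$, then the uniquely solvable instances admit a weakly convergent resolvent method but no strongly convergent one.

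**Keywords** generalized mixed equilibrium problem; resolvent splitting; constraint qualification; weak convergence; strong convergence

**2020 Mathematics Subject Classification** 47J25; 47H05; 90C25; 90C60

## 1 Introduction and Preliminaries

Throughout, Hilbert spaces are real and separable. Let $C\subset H_1$ and $K\subset H_2$ be closed convex sets and $A:H_1\to H_2$ be a bounded linear operator. We assume that the feasible set $D=C\cap A^{-1}(K)$ is nonempty. Take bifunctions $f:C\times C\to\mathbb R$, $g:K\times K\to\mathbb R$, functions $\varphi:C\to\mathbb R$, $\psi:K\to\mathbb R$ and mappings $B:C\to H_1$, $S:K\to H_2$, subject to the standard assumptions of Definition 2.1. Put

$$F(x,y)=f(x,y)+\varphi(y)-\varphi(x)+\langle Bx,y-x\rangle,$$
$$G(x,y)=g(x,y)+\psi(y)-\psi(x)+\langle Sx,y-x\rangle .$$

The *coupled generalized mixed equilibrium problem* asks for $p\in D$ such that

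$$F(p,y)+G(Ap,Ay)\ge0\quad\text{for all }y\in D.\tag{1.1}$$

We write $\Gamma$ for its solution set. When $f,g,B,S$ vanish, (1.1) is the composite convex program

$$\text{minimize }\ \varphi(x)+\psi(Ax)\ \text{ over }x\in C,\ Ax\in K.\tag{1.2}$$

In 2016, extending work of He [2], Ye [1] studied the split problem of finding $p\in D$ with $F(p,\cdot)\ge0$ on $C$ and $G(Ap,\cdot)\ge0$ on $K$. Its solution set $\Omega$ is contained in $\Gamma$. Ye proposed a weakly and a strongly convergent iteration, both using the two resolvents separately. They impose no condition on the relative position of $A(C)$ and $K$, but they require $\Omega\ne\emptyset$. That requirement is fragile, whereas $\Gamma\neq\emptyset$ whenever $C$ is bounded. So one would like to solve (1.1) by the same operations.

The standard convergence theorems for such sums [6-9] assume that a Lagrange multiplier exists. This is ensured by the Attouch–Brezis qualification [4]:

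$$E:=\bigcup_{\lambda>0}\lambda\,(A(C)-K)\ \text{ is a closed linear subspace.}\tag{1.3}$$

In finite dimensions, (1.3) is Rockafellar's condition $A(\operatorname{ri}C)\cap\operatorname{ri}K\ne\emptyset$ [3], where $\operatorname{ri}$ denotes relative interior.

Less is known without multipliers. Ryu, Liu and Yin [10] showed that, under strong duality, Douglas–Rachford splitting produces approximately feasible and approximately optimal points. Andrews, Carpentier and Taylor [11] analyze the augmented Lagrangian method without a qualification. Known counterexamples concern particular iterations. Those of Bolte and Pauwels [12] fail to converge, and those in [13-15] converge only weakly. The problems in [13-15] can still be solved in norm by other iterations, such as the hybrid and shrinking projection methods [16, 17]. Neumann [18] proved that rates for convergent fixed point iterations are not computable in general. None of these results excludes a convergent method for (1.2).

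Two examples show what can go wrong.

**Example 1.1** Let $C=K=[-1,1]$, $A=I$, $\varphi(x)=x^2$ and $\psi(x)=(x-\varepsilon)^2$ with $0\le\varepsilon\le1$, the other data being zero. Then $\Gamma=\{\varepsilon/2\}$, while $\Omega=\emptyset$ unless $\varepsilon=0$.

**Example 1.2** Let $C=[0,1]^2$, $K=\mathbb R\times\{0\}$ and $A=I$. Condition (1.3) fails. For $\varphi(s,t)=-\sqrt t$ and $\psi=0$, every feasible point solves (1.2) and there is no duality gap, but no multiplier exists. We shall see that for these two sets in the plane, *every* deterministic resolvent method fails to converge to a solution for some continuous convex $\varphi$. No choice of step sizes, inertia, averaging, anchoring or regularization avoids this.

In this paper we consider all methods that know $C,K,A$, evaluate $B$ and $S$, and learn about the remaining data through the two resolvents (Definition 2.2). We prove the following.

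1. Suppose that $A(C)\cap K$ has more than one point and that the span of $A(C)-K$ is closed. Then a method converging on all solvable instances exists if and only if (1.3) holds. If (1.3) fails, no randomized method attains a fixed positive probability of weak convergence to a solution. In finite dimensions we classify all triples $(C,K,A)$. See Theorem 3.1 and Corollaries 3.1 and 3.2.

2. Suppose that $C$ is bounded and that $D$ is noncompact and lies in a proper face of $C$. Then an explicit method converges weakly on all uniquely solvable instances. Yet every randomized method almost surely fails to converge strongly to the solution on one of them (Theorem 3.3). For this class, the weak convergence theorem has no strong counterpart.

3. If $C$ is also given by an oracle, then nonconvergence persists in $\mathbb R^3$ even when all function values, subgradients and projections are available (Theorem 3.4).

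To our knowledge the impossibility statements are new. The idea is to hide an arbitrary bounded sequence in a convex function, so that each resolvent evaluation reveals only finitely many terms and the solution set is the Knopp core of the sequence. A convergent method would then sum every bounded sequence.

**Remark** The obstruction to summation is a nonlinear, randomized relative of Steinhaus's theorem that no regular matrix sums all bounded sequences (see [20]). Its proof uses adversary arguments in the tradition of [21] and the majority argument of [22]. The question whether one limit suffices to solve a problem is that of the solvability complexity index [19]. The positive results, Theorems 3.2 and 3.3(1), adapt known techniques [7-9, 17, 23] and are included to complete the equivalences.

## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. The dimension of a convex set is that of its affine hull. Functions are extended by $+\infty$ outside their domains when subdifferentials are taken.

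For a bifunction $h$ on a nonempty closed convex subset $M$ of a Hilbert space $H$, we use the following conditions:

(A1) $h(x,x)=0$;

(A2) $h(x,y)+h(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}h(x+t(z-x),y)\le h(x,y)$ for all $x,y,z\in M$;

(A4) $h(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** [24, 25] *Let $h$ satisfy* (A1)-(A4).

(1) *For $r>0$ and $x\in H$, exactly one $u\in M$ satisfies $h(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in M$. The resolvent $x\mapsto u$ is nonexpansive.*

(2) *For $p\in M$, we have $h(p,\cdot)\ge0$ on $M$ if and only if $h(\cdot,p)\le0$ on $M$. The set of such $p$ is closed and convex.*

**Lemma 2.2** [4; 5, Theorem 16.47] *Let $h_1,h_2$ be lower semicontinuous convex functions with domains $C$ and $K$. If* (1.3) *holds, then $\partial(h_1+h_2\circ A)=\partial h_1+A^*\circ\partial h_2\circ A$.*

**Definition 2.1** Fix $C,K,A$ and $\gamma>0$. An *instance* is a tuple $(f,\varphi,B,g,\psi,S)$ in which $f,g$ satisfy (A1)-(A4), $\varphi,\psi$ are convex and lower semicontinuous, and $B,S$ are $\gamma$-inverse-strongly monotone. For $B$, this means $\langle Bx-By,x-y\rangle\ge\gamma\|Bx-By\|^2$. The instance is *solvable* if $\Gamma\ne\emptyset$. It is a *minimization instance* if $f,g,B,S$ vanish.

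The bifunction $f(x,y)+\varphi(y)-\varphi(x)$ satisfies (A1)-(A4). We denote its resolvent by $T_r^{f,\varphi}$ and define $T_r^{g,\psi}$ likewise. For $f=0$ this is the proximal mapping:

$$u=T_r^{0,\varphi}x\iff (x-u)/r\in\partial\varphi(u).\tag{2.1}$$

The bifunction in (1.1) also satisfies (A1)-(A4) on $D$, so $\Gamma$ is closed and convex.

**Definition 2.2** At step $n$, a *deterministic resolvent method* makes one query, chosen as a function of the earlier answers. It may ask for

- $u=T_r^{f,\varphi}x$ together with $\varphi(u)$, for any $r>0$ and $x\in H_1$;
- $w=T_r^{g,\psi}x$ together with $\psi(w)$, for any $r>0$ and $x\in H_2$;
- the value of $B$ at a point of $C$, or of $S$ at a point of $K$.

It then outputs $x_n\in H_1$ as a function of the answers so far. These functions are arbitrary and may depend on $C,K,A,\gamma$.

A *randomized method* is a family of deterministic methods indexed by a seed $\omega$ in a probability space, such that on each fixed instance the queries and outputs are measurable in $\omega$.

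No computability, continuity or bound on memory is required. In particular, $A$, $A^*$ and the projections onto $C$, $K$ and even $D$ may be used freely.

Our positive results use the primal-dual step of Condat and Vũ [7, 8]. Fix $r>0$ with $r(1+\|A\|+\frac1{2\gamma})\le1$, and put $L(u,w)=Au-w$. Define $T(u,w,v)=(u^+,w^+,v^+)$ on $C\times K\times H_2$ by

$$\begin{cases}u^+=T_r^{f,\varphi}\big(u-r(Bu+A^*v)\big),\\ w^+=T_r^{g,\psi}\big(w-r(Sw-v)\big),\\ v^+=v+rL(2u^+-u,\,2w^+-w).\end{cases}\tag{2.2}$$

The mapping $T$ is continuous. For $z=(u,w)$, let

$$\|(z,v)\|_*^2=\|z\|^2+\|v\|^2-2r\langle Lz,v\rangle .$$

By the choice of $r$, this is at least $\frac r{2\gamma}(\|z\|^2+\|v\|^2)$. So $\|\cdot\|_*$ is an equivalent Hilbert norm.

**Lemma 2.3** *Let $\xi=(u,w,v)\in C\times K\times H_2$ and $\zeta=(y,Ay,v')$ with $y\in D$ and $v'\in H_2$. Then*

$$2r\big[F(y,u^+)+G(Ay,w^+)+\langle v',Au^+-w^+\rangle\big]\le\|\xi-\zeta\|_*^2-\|T\xi-\zeta\|_*^2.\tag{2.3}$$

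**Proof** Write $z=(u,w)$, $z^+=(u^+,w^+)$, $z'=(y,Ay)$ and $d=(Bu-By,\,Sw-SAy)$. Since $Lz'=0$ and $v-v^+-rL(z-z^+)=-rLz^+$,

$$\langle\xi-T\xi,T\xi-\zeta\rangle_*=\langle z-z^+,z^+-z'\rangle+r\langle v'-v,Lz^+\rangle .$$

The two resolvent inequalities, tested at $y$ and $Ay$, together with (A2), give

$$\langle z-z^+,z^+-z'\rangle\ge r\big[F(y,u^+)+G(Ay,w^+)+\langle d,z^+-z'\rangle+\langle v,Lz^+\rangle\big].$$

Moreover,

$$\langle d,z^+-z'\rangle\ge\gamma\|d\|^2-\|d\|\,\|z^+-z\|\ge-\frac{\|z^+-z\|^2}{4\gamma}\ge-\frac{\|\xi-T\xi\|_*^2}{2r}.$$

Hence the left side of (2.3) is at most $2\langle\xi-T\xi,T\xi-\zeta\rangle_*+\|\xi-T\xi\|_*^2$, which equals the right side. ∎

We next describe how (1.3) can fail.

**Definition 2.3** A convex subset $M_0$ of a closed convex set $M$ is *marginal* in $M$ if there is $c\in M$ such that $tc+(1-t)y\notin M_0$ for all $y\in M$ and $0<t<1$.

Every convex subset of a proper face of $M$ is marginal: take $c$ outside that face.

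**Lemma 2.4** (1) *If $E$ is not a linear subspace, then $D$ is marginal in $C$ or $A(D)$ is marginal in $K$.*

(2) *If $M_0$ is marginal in $M$, there is an upper semicontinuous concave function $\tau:M\to[0,1]$ that vanishes on $M_0$ and equals $1$ at some $c\in M$.*

(3) *If $M$ is finite-dimensional, then $M_0$ is marginal if and only if $M_0\cap\operatorname{ri}M=\emptyset$. In that case $\tau$ can be chosen continuous.*

**Proof** (1) Suppose that neither set is marginal, and let $c\in C$ and $k\in K$. There are $d_1,d_2\in D$, $y\in C$, $y'\in K$ and $s,t\in(0,1)$ with $d_1=tc+(1-t)y$ and $Ad_2=sk+(1-s)y'$. Then

$$k-Ac=\frac{1-s}s(Ad_2-y')+(Ad_2-Ad_1)+\frac{1-t}t(Ay-Ad_1).$$

All three terms lie in the convex cone $E$. Thus $-E\subset E$, and $E$ is a subspace.

(2) Take $c$ from Definition 2.3. The gauge $\mu(z)=\inf\{s>0:z\in s(M-c)\}$ is convex and lower semicontinuous. Put $\tau(x)=1-\mu(x-c)$ on $M$. If $\tau(x)>0$, then $x=(1-s)c+sy$ for some $s\in(0,1)$ and $y\in M$, so $x\notin M_0$.

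(3) For every $c\in M$, each point of $\operatorname{ri}M$ has the form $tc+(1-t)y$ with $y\in M$ and $0<t<1$. Conversely, if $c\in\operatorname{ri}M$, all points of this form lie in $\operatorname{ri}M$. For such $c$, the gauge is finite, hence continuous, on the span of $M-c$. ∎

The *core* of a bounded sequence $a=(a_k)_{k\ge1}$ in $H$ is

$$\operatorname{core}a=\bigcap_{m\ge1}\overline{\operatorname{conv}}\{a_k:k\ge m\}.$$

It is nonempty by weak compactness, and it equals $\{p\}$ if $a_k\rightharpoonup p$. The next two lemmas contain the main construction.

**Lemma 2.5** *Fix $R>0$. To each sequence $a$ in $H$ with $\|a_k\|\le R$ one can assign convex $1$-Lipschitz functions $\Phi^a_0,\Phi^a_1,\dots$ and $\Phi^a$ on $H$ such that:*

(1) *$\Phi_k^a$ depends only on $a_1,\dots,a_k$;*

(2) *$\Phi^a_0\le\Phi^a_1\le\dots\le\Phi^a\le\Phi^a_0+2R$, and $\Phi_k^a\to\Phi^a$ uniformly;*

(3) *the set of minimizers of $\Phi^a$ is $\operatorname{core}a$;*

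(4) *$\Phi^a$ is strictly convex if $a$ converges weakly.*

**Proof** Fix a dense sequence $(e_i)_{i\ge1}$ in the unit ball. Let $\chi(t)=\sqrt{1+\max(t,0)^2}-1$. For $i,m\ge1$ and $k\ge0$, put

$$s_{imk}=\max\big(\{-R\}\cup\{\langle e_i,a_j\rangle:m\le j\le k\}\big),\qquad s_{im}=\sup_{j\ge m}\langle e_i,a_j\rangle .$$

Define

$$\Phi^a_k(x)=\sum_{i,m\ge1}2^{-i-m}\big[s_{imk}+\chi(\langle e_i,x\rangle-s_{imk})\big],$$

and define $\Phi^a$ by the same formula with $s_{im}$ in place of $s_{imk}$.

The expression $s+\chi(t-s)$ is convex and $1$-Lipschitz in $t$. It is nondecreasing and $1$-Lipschitz in $s$. Since $s_{imk}\uparrow s_{im}$ within $[-R,R]$, we obtain (1) and (2).

We have $\Phi^a(x)\ge\sum2^{-i-m}s_{im}$, with equality exactly when $\langle e_i,x\rangle\le s_{im}$ for all $i,m$. By separation and density, this means $x\in\operatorname{core}a$. This proves (3).

For (4), let $a_k\rightharpoonup p$ and $x\ne x'$. We may assume $x\ne p$. Choose $i$ with $\langle e_i,x-p\rangle>0$ and $\langle e_i,x-x'\rangle\ne0$. Then choose $m$ with $s_{im}<\langle e_i,x\rangle$. As $\chi$ is strictly convex on $[0,\infty)$, the corresponding term is not affine on $[x,x']$. So $\Phi^a$ is affine on no nondegenerate segment. ∎

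Let $M$, $\tau$ and $c$ be as in Lemma 2.4(2). For $a$ as in Lemma 2.5, define

$$\theta_a(x)=\sup_{k\ge0}\big\{\Phi_k^a(x)-k\tau(x)\big\}-\sqrt{\tau(x)},\qquad x\in M.\tag{2.4}$$

**Lemma 2.6** (1) *The function $\theta_a$ is real-valued, convex and lower semicontinuous on $M$. It is continuous if $\tau$ is.*

(2) *If $\tau(u)=0$, then $\theta_a(u)=\Phi^a(u)$ and $\partial\theta_a(u)=\emptyset$.*

(3) *If $\tau(u)>0$ and $a,a'$ agree in their first $N$ terms, where $N\ge4R/\tau(u)$, then $\theta_a(u)=\theta_{a'}(u)$ and $\partial\theta_a(u)=\partial\theta_{a'}(u)$.*

**Proof** (1) The functions $-\tau$ and $-\sqrt\tau$ are convex and lower semicontinuous, and $\Phi_0^a-1\le\theta_a\le\Phi^a$. Restricting the supremum to $k\le N$ changes it by at most $\sup(\Phi^a-\Phi^a_N)$. So if $\tau$ is continuous, $\theta_a$ is a uniform limit of continuous functions.

(2) The first claim is immediate. For $u_t=u+t(c-u)$ with $0<t\le1$, concavity gives $\tau(u_t)\ge t$. Hence

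$$\theta_a(u_t)\le\Phi^a(u_t)-\sqrt t\le\theta_a(u)+t\|c-u\|-\sqrt t .$$

The directional derivative at $u$ towards $c$ is therefore $-\infty$.

(3) Every $x\in\frac12(u+M)$ satisfies $\tau(x)\ge\tau(u)/2$. For such $x$ and $k>N$, Lemma 2.5(2) gives $\Phi_k^a(x)-k\tau(x)\le\Phi_0^a(x)$, and the same holds for $a'$. Thus $\theta_a=\theta_{a'}$ on $\frac12(u+M)$. By convexity, a subgradient inequality at $u$ holds on $M$ if and only if it holds on $\frac12(u+M)$. ∎

For a countable set $\Sigma\subset H$, give $\Sigma^{\mathbb N}$ the product of the discrete topologies. This space is completely metrizable. A base consists of the sets $[\sigma]$ of sequences beginning with a finite word $\sigma$. We write $|\sigma|$ for the length of $\sigma$.

**Definition 2.4** A *summation rule* over $\Sigma$ is a family of $H$-valued random variables $y_\sigma$ on one probability space, indexed by the nonempty finite words over $\Sigma$. For $a\in\Sigma^{\mathbb N}$ we write $y_k(a)=y_{(a_1,\dots,a_k)}$.

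**Lemma 2.7** *Let $z_n(a,\omega)\in H$, $n\ge1$, be measurable in $\omega$ and locally constant in $a\in\Sigma^{\mathbb N}$. Then there is a summation rule such that, for every $a$ and $\omega$, we have $y_k(a)(\omega)=z_{n_k}(a,\omega)$ for all large $k$, with $n_k\to\infty$.*

**Proof** Put $z_0=0$. Let $n(\sigma,\omega)$ be the largest $n\le|\sigma|$ for which $z_n(\cdot,\omega)$ is constant on $[\sigma]$, and let $y_\sigma(\omega)$ be that constant. Constancy can be tested on the countable dense set of eventually constant sequences in $[\sigma]$, so $y_\sigma$ is measurable. Local constancy gives $n((a_1,\dots,a_k),\omega)\to\infty$. ∎

**Lemma 2.8** *Let $Q\subset H$ be bounded, closed and convex. In each case below there is a countable set $\Sigma\subset Q$ such that the conclusion holds for every summation rule over $\Sigma$.*

(1) *If $Q$ has more than one point, then for each $\delta>0$ there is $a\in\Sigma^{\mathbb N}$ such that $y_k(a)$ converges weakly to a point of $\operatorname{core}a$ with probability less than $\delta$.*

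(2) *If $Q$ is infinite-dimensional, there is $a\in\Sigma^{\mathbb N}$ for which this probability is zero.*

(3) *If $Q$ is not compact, there is $a\in\Sigma^{\mathbb N}$ with a weak limit $p$ such that $\Pr(y_k(a)\to p)=0$.*

**Proof of (1)** By projecting onto the line through two points of $Q$, we may assume that $H=\mathbb R$ and $\Sigma=\mathbb Q\cap[0,1]$. Suppose that the probability is at least $\delta$ for every $a$.

For a nonempty word $\sigma$ and a nondegenerate closed interval $J\subset[0,1]$, let $X(\sigma,J)$ consist of the sequences in $[\sigma]$ whose remaining terms lie in $J$. Call $\beta\ge0$ *attainable* if there are $\sigma$, $J$ and $\rho>0$ such that

$$\Pr\big(\operatorname{dist}(y_k(a),J)\ge\rho\text{ for all }k\ge|\sigma|\big)\ge\beta\quad\text{for all }a\in X(\sigma,J).\tag{2.5}$$

Zero is attainable. We show that $\beta+\delta/4$ is attainable whenever $\beta$ is, which is a contradiction.

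Assume (2.5). Choose an integer $N>4/\delta$, a number $\varepsilon\in(0,\rho)$ and nondegenerate closed intervals $J_1,\dots,J_N\subset J$ at mutual distances greater than $4\varepsilon$. For $n\ge|\sigma|$, let $\mathcal E_n(a)$ be the event

$$\operatorname{dist}(y_n(a),J)\le\varepsilon\quad\text{and}\quad|y_k(a)-y_n(a)|\le\varepsilon\ \text{ for all }k\ge n .$$

If $a\in X(\sigma,J)$, then $\operatorname{core}a\subset J$. By Fatou's lemma, $\Pr(\mathcal E_n(a))\ge\delta/2$ for some $n$.

The function $a\mapsto\Pr(\mathcal E_n(a))$ is upper semicontinuous, since it is the infimum of the locally constant functions obtained by restricting $k$ to finite ranges. Baire's theorem therefore gives $n\ge|\sigma|$ and an extension $\sigma'$ of $\sigma$ by letters in $J$, with $|\sigma'|\ge n$, such that

$$\Pr(\mathcal E_n(a))\ge\delta/2\quad\text{for all }a\in X(\sigma',J).$$

On this set $y_n$ does not depend on $a$. The $N$ events $\{\operatorname{dist}(y_n,J_j)\le2\varepsilon\}$ are disjoint, so one of them has probability less than $\delta/4$. Fix its index $j$, and let $a\in X(\sigma',J_j)$.

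The event $\mathcal E_n(a)\cap\{\operatorname{dist}(y_n,J_j)>2\varepsilon\}$ has probability at least $\delta/4$. It is disjoint from the event in (2.5), because $\varepsilon<\rho$. On both events, $\operatorname{dist}(y_k(a),J_j)\ge\varepsilon$ for all $k\ge|\sigma'|$. So (2.5) holds with $\sigma',J_j,\varepsilon$ and $\beta+\delta/4$.

**Proof of (2) and (3)** We shall choose points $b_{lj}\in Q$ for $l,j\ge1$. For a sequence $\mathbf i=(i_m)$ of positive integers, almost all equal to $1$, put

$$b(\mathbf i)=\sum_{m\ge1}2^{-m}b_{m i_m}\in Q .$$

Let $\Sigma$ be the countable set of these points. Let $Q_{lj}$ be the closed convex hull of those $b(\mathbf i)$ with $i_l=j$. We shall also choose seminorms $|\cdot|_l$ and numbers $\varepsilon_l>0$ such that

$$|x-x'|_l\ge3\varepsilon_l\quad\text{for all }j,\ x\in Q_{lj},\ x'\in Q_{l,j+1}.\tag{2.6}$$

*The choice in case* (2). Every vector in the span of the symmetric convex set $Q-Q$ is a multiple of one of its elements. So $Q-Q$ contains pairwise orthogonal nonzero vectors $v_l=b_l'-b_l''$, with $b_l',b_l''\in Q$. Let $b_{lj}$ be $b'_l$ for odd $j$ and $b''_l$ for even $j$, and let $|x|_l=|\langle v_l,x\rangle|$. The left side of (2.6) then equals $2^{-l}\|v_l\|^2$.

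*The choice in case* (3). The set $Q$ contains a sequence converging weakly to some $b$, whose squared distances from $b$ are at least some $\kappa>0$. Enumerate the pairs $(l,j)$. Choose the $b_{lj}$ successively as distinct terms of this sequence so that $v_{lj}=b_{lj}-b$ satisfies

$$|\langle v_{lj},v_{mi}\rangle|\le2^{-l-m-2}\kappa\quad\text{for }(l,j)\ne(m,i).$$

Then $\langle v_{lj},x-b\rangle$ is at least $3\cdot2^{-l-2}\kappa$ on $Q_{lj}$ and at most $2^{-l-2}\kappa$ on $Q_{l,j+1}$. The $v_{lj}$ are bounded, so (2.6) holds with $|\cdot|_l=\|\cdot\|$ and a suitable $\varepsilon_l$.

*Construction of $a$.* Let a summation rule be given. The $\sigma$-algebra generated by all its random variables is generated by a countable algebra. Enumerate the members of positive probability of that algebra as $W_1,W_2,\dots$, allowing repetitions.

We define counters $\mathbf i(k)=(i_l(k))_{l\ge1}$ recursively and put $a_k=b(\mathbf i(k))$. Start with $i_l(1)=1$ for all $l$. Once $a_1,\dots,a_k$ are known, so is the random variable $y_k=y_k(a)$. Put $i_l(k+1)=i_l(k)+1$ if $l\le k$ and

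$$\Pr\big(\operatorname{dist}_l(y_k,Q_{l,i_l(k)})<\varepsilon_l\ \big|\ W_l\big)>\tfrac23,\tag{2.7}$$

where $\operatorname{dist}_l$ refers to $|\cdot|_l$. Otherwise put $i_l(k+1)=i_l(k)$.

In case (3), each sequence $(b_{l,i_l(k)})_k$ is eventually constant or converges weakly to $b$. Hence $a$ converges weakly.

*The probability of success.* Let $\mathcal S$ be the event that $y_k$ converges to a point of $\operatorname{core}a$, weakly in case (2) and strongly in case (3). By separability, $\mathcal S$ belongs to the above $\sigma$-algebra. On $\mathcal S$, the convergence holds in every $|\cdot|_l$. We claim that $\Pr(\mathcal S\mid W_l)\le\frac23$ for each $l$.

Suppose first that $i_l(k)=j$ for all large $k$. Then $\operatorname{core}a\subset Q_{lj}$, so on $\mathcal S$ the event in (2.7) occurs for all large $k$. But (2.7) fails for all large $k$. Fatou's lemma gives the claim.

Suppose next that the counter leaves every value $j$, and does so at time $k_j$. By (2.6) and (2.7),

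$$\Pr\big(|y_{k_j}-y_{k_{j+1}}|_l\ge\varepsilon_l\ \big|\ W_l\big)>\tfrac13\quad\text{for all }j.$$

With conditional probability at least $\frac13$, infinitely many of these events occur. This excludes $\mathcal S$, and the claim follows.

If $\Pr(\mathcal S)>0$, some $W_l$ satisfies $\Pr(\mathcal S\triangle W_l)<\Pr(\mathcal S)/4$. Then $\Pr(\mathcal S\mid W_l)>\frac34$, contrary to the claim. Thus $\Pr(\mathcal S)=0$. ∎

## 3 Main Results

**Theorem 3.1** (Nonconvergence theorem) *Let $(M,M_0)$ be one of the pairs $(C,D)$ and $(K,A(D))$. Suppose that $M_0$ is marginal in $M$ and has more than one point. Then for every randomized resolvent method and every $\delta>0$ there is a solvable minimization instance on which*

$$\Pr(x_n\text{ converges weakly to a point of }\Gamma)<\delta .$$

*If $M_0$ is infinite-dimensional, this probability can be made zero. If $M$ is finite-dimensional, $\varphi$ and $\psi$ can be chosen continuous.*

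**Proof** Let $U=I$ for the first pair and $U=A$ for the second, so that $M_0=U(D)$. Fix $d_0\in D$ and put

$$Q=U\big(\{x\in D:\|x-d_0\|\le1\}\big).$$

This is a weakly compact convex subset of $M_0$ with the same affine hull. Let $R>0$ bound the norms of its points. Take $\Sigma\subset Q$ from Lemma 2.8(1), or from Lemma 2.8(2) if $M_0$ is infinite-dimensional.

Take $\tau$ from Lemma 2.4, and define $\theta_a$ by (2.4) for $a\in\Sigma^{\mathbb N}$. Consider the minimization instance with $(\varphi,\psi)=(\theta_a,0)$ for the first pair, and $(\varphi,\psi)=(0,\theta_a)$ for the second. As $\tau=0$ on $M_0$, its objective on $D$ is $\Phi^a\circ U$. Since $\operatorname{core}a\subset Q\subset U(D)$, Lemma 2.5(3) gives

$$\Gamma=\{p\in D:Up\in\operatorname{core}a\}\ne\emptyset.\tag{3.1}$$

We claim that the answer to each fixed query is locally constant in $a$. Only the resolvent of $\theta_a$ needs attention. Let $u$ be its value at $x$ with parameter $r$, so that $(x-u)/r\in\partial\theta_a(u)$. Lemma 2.6(2) forces $\tau(u)>0$. By Lemma 2.6(3) and (2.1), the answer $(u,\theta_a(u))$ is unchanged when $a$ is replaced by any sequence with the same first $\lceil4R/\tau(u)\rceil$ terms.

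Now fix a seed $\omega$. If the first $n-1$ answers are constant near $a$, then so is the $n$th query. The $n$th answer is then constant on a smaller neighborhood. By induction, every output $x_n(a,\omega)$ is locally constant in $a$.

Apply Lemma 2.7 to $z_n=Ux_n$. By (3.1), whenever $x_n$ converges weakly to a point of $\Gamma$, the resulting rule $y_k(a)$ converges weakly to a point of $\operatorname{core}a$. Lemma 2.8 now supplies the required $a$. The assertion on continuity follows from Lemmas 2.4(3) and 2.6(1). ∎

**Remark** The proof also applies if a method may ask for the minimizer of $\varphi+h$ or $\psi+h$, where $h$ is any continuously differentiable strongly convex function on the whole space. One replaces (2.1) by $-\nabla h(u)\in\partial\theta_a(u)$. So preconditioned and variable metric resolvents do not help.

**Theorem 3.2** (Strong convergence theorem) *Assume* (1.3) *and $\Gamma\ne\emptyset$. Let $T$ be given by* (2.2), *and generate $\xi_n=(u_n,w_n,v_n)$ by*

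$$\begin{cases}\xi_1\in Z_1=C\times K\times H_2,\\ Z_{n+1}=\{\zeta\in Z_n:\|T\xi_n-\zeta\|_*\le\|\xi_n-\zeta\|_*\},\\ \xi_{n+1}=\text{the }\|\cdot\|_*\text{-projection of }\xi_1\text{ onto }Z_{n+1}.\end{cases}$$

*Then $u_n$ converges strongly to a point of $\Gamma$.*

**Proof** Let $p\in\Gamma$. Then $p$ minimizes $h_1+h_2\circ A$, where $h_1=F(p,\cdot)$ and $h_2=G(Ap,\cdot)$. Lemma 2.2 gives $v'\in\partial h_2(Ap)$ with $-A^*v'\in\partial h_1(p)$. Adding the two subgradient inequalities, we obtain

$$F(p,u)+G(Ap,w)+\langle v',Au-w\rangle\ge0\quad\text{on }C\times K .$$

By (2.3), the point $(p,Ap,v')$ lies in every $Z_n$. These sets are closed and convex, so $\xi_n$ is well defined and bounded.

For $m\ge n$, the projection inequality gives

$$\|\xi_m-\xi_n\|_*^2\le\|\xi_m-\xi_1\|_*^2-\|\xi_n-\xi_1\|_*^2 .$$

Hence $\xi_n$ converges to some $\xi=(u,w,v)$. Since $\|T\xi_n-\xi_{n+1}\|_*\le\|\xi_n-\xi_{n+1}\|_*\to0$ and $T$ is continuous, $T\xi=\xi$.

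By (2.2), this means that $w=Au$ and that

$$F(u,y)+\langle v,Ay-Au\rangle\ge0,\qquad G(w,y')-\langle v,y'-w\rangle\ge0$$

for all $y\in C$ and $y'\in K$. Taking $y\in D$ and $y'=Ay$ and adding, we get $u\in\Gamma$. ∎

Together, the two theorems characterize the constraint qualification by the existence of a method.

**Corollary 3.1** *Suppose that $A(C)\cap K$ has more than one point and that the span of $A(C)-K$ is closed. The latter holds, for example, if $\dim H_2<\infty$ or $K$ has an interior point. The following are equivalent:*

(1) *the qualification* (1.3) *holds;*

(2) *some deterministic resolvent method converges strongly to a solution on every solvable instance;*

(3) *for some $\delta>0$, some randomized resolvent method converges weakly to a solution with probability at least $\delta$ on every solvable minimization instance.*

**Proof** Theorem 3.2 shows that (1) implies (2), and (2) clearly implies (3). If (1) fails, then $E$ is not a subspace, since otherwise it would equal the span of $A(C)-K$, which is closed. Both $A(D)=A(C)\cap K$ and $D$ have more than one point. So Lemma 2.4(1) and Theorem 3.1 exclude (3). ∎

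In finite dimensions the degenerate cases can be included.

**Corollary 3.2** *Let $H_1$ and $H_2$ be finite-dimensional. A deterministic resolvent method converging to a solution on every solvable instance exists if and only if one of the following holds:*

(a) *$A(\operatorname{ri}C)\cap\operatorname{ri}K\ne\emptyset$;*

(b) *$D$ is a single point;*

(c) *$A(C)\cap K$ is a single point, and this point belongs to $A(\operatorname{ri}C)$.*

*Otherwise, for every randomized resolvent method and every $\delta>0$, there is a solvable problem* (1.2) *with continuous convex $\varphi,\psi$ on which the method converges to a solution with probability less than $\delta$.*

**Proof** Case (a) is Theorem 3.2, and in case (b) the method outputs the point of $D$. In case (c), write $A(D)=\{q\}$. Replacing $(K,g,\psi,S)$ by $(\{q\},0,0,0)$ changes neither $D$ nor $\Gamma$, and leads to case (a).

Suppose that all three conditions fail. If $D\cap\operatorname{ri}C=\emptyset$, apply Lemma 2.4(3) and Theorem 3.1 to $(C,D)$.

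Otherwise take $d_1\in D\cap\operatorname{ri}C$. As (c) fails, $A(D)$ has more than one point. If some $d_2\in D$ had $Ad_2\in\operatorname{ri}K$, the point $(d_1+d_2)/2$ would give (a). So $A(D)\cap\operatorname{ri}K=\emptyset$, and Theorem 3.1 applies to $(K,A(D))$. ∎

The triples $(C,K,A)$ in the two examples of [1] fall under (b) and (a), respectively. The triple in Example 1.2 above satisfies none of the three conditions.

We turn to instances with a unique solution. Here weak and strong convergence behave differently.

**Theorem 3.3** (Weak convergence without strong convergence) *Let $C$ be bounded.*

(1) *Let $\xi_0\in C\times K\times H_2$, $(u_n,w_n,v_n)=T^n\xi_0$ and $\bar u_n=\frac1n\sum_{k=1}^nu_k$. On every instance, all weak cluster points of $\bar u_n$ lie in $\Gamma$. In particular $\Gamma\neq\emptyset$, and $\bar u_n\rightharpoonup p$ whenever $\Gamma=\{p\}$.*

(2) *If $D$ is compact, some deterministic resolvent method converges strongly to the solution on every uniquely solvable instance.*

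(3) *Suppose that $D$ is marginal in $C$ and is not compact. Then for every randomized resolvent method there is a minimization instance, with $\psi=0$, $\varphi$ strictly convex on $D$ and $\Gamma=\{p\}$, on which $\Pr(x_n\to p)=0$.*

**Proof** (1) Define $\bar w_n$ in the same way as $\bar u_n$. Summing (2.3) and using (A4), we get

$$F(y,\bar u_n)+G(Ay,\bar w_n)+\langle v',A\bar u_n-\bar w_n\rangle\le\frac{\|\xi_0-(y,Ay,v')\|_*^2}{2rn}\tag{3.2}$$

for all $y\in D$ and $v'\in H_2$.

Fix $y$. The functions $F(y,\cdot)$ and $G(Ay,\cdot)$ have continuous affine minorants; let $e$ be the slope of the second one. As $\bar u_n$ is bounded, (3.2) gives $\sup_n\langle e-v',\bar w_n\rangle<\infty$ for every $v'$. By the uniform boundedness principle, $\bar w_n$ is bounded.

Let $\bar u_{n_j}\rightharpoonup p$. Passing to a further subsequence, we may assume $\bar w_{n_j}\rightharpoonup q\in K$. Weak lower semicontinuity in (3.2) yields

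$$F(y,p)+G(Ay,q)+\langle v',Ap-q\rangle\le0\quad\text{for all }y\in D,\ v'\in H_2 .$$

Since $v'$ is arbitrary, $Ap=q$, so $p\in D$. Lemma 2.1(2) then gives $p\in\Gamma$.

(2) Let $(e_i)$ be dense in the unit ball of $H_1$, and put $|x|=\sum_i2^{-i}|\langle e_i,x\rangle|$. This norm induces the strong topology on the compact set $D$. Output a point $x_n\in D$ that is $|\cdot|$-nearest to $\bar u_n$. If $\Gamma=\{p\}$, then $|x_n-p|\le2|\bar u_n-p|\to0$ by (1).

(3) Repeat the proof of Theorem 3.1 with $M=C$, $Q=D$ and the set $\Sigma$ of Lemma 2.8(3). The method yields a summation rule, and the lemma yields a sequence $a_k\rightharpoonup p$ with $\Pr(y_k(a)\to p)=0$.

For $\varphi=\theta_a$, formula (3.1) gives $\Gamma=\{p\}$. On $D$ we have $\varphi=\Phi^a$, which is strictly convex by Lemma 2.5(4). Finally, $x_n\to p$ implies $y_k(a)\to p$ by Lemma 2.7. ∎

One scalar equality constraint is enough for (3). Let $C$ be the product of the unit ball of $\ell^2$ with $[0,1]$, let $A(x,t)=t$, and let $K=\{0\}$. Here we may take $\tau(x,t)=t$, so the function $\varphi$ is even continuous.

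Part (1) also shows that the distinction in Theorem 3.1 between small and zero probability is necessary.

**Corollary 3.3** *Let $C$ be bounded and $D$ be marginal in $C$. A randomized resolvent method that converges to a solution with positive probability on every instance exists if and only if $D$ is finite-dimensional. This holds for both weak and strong convergence.*

**Proof** Necessity follows from Theorem 3.1. For sufficiency, identify the affine hull of $D$ with $\mathbb R^d$, and let $p_k$ be the orthogonal projection of $\bar u_k$ onto it. By Theorem 3.3(1), $\operatorname{dist}(p_k,\Gamma)\to0$. So the core $Z$ of $(p_k)$ lies in the closed convex set $\Gamma$.

Some coordinate projection $\pi$ maps the affine hull of $Z$ bijectively onto $\mathbb R^{\dim Z}$. Then $\pi(Z)$ has nonempty interior, so it contains a rational point $q$. The method guesses $(\pi,q)$, giving positive probability to each of the countably many candidates.

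In round $m$, the method waits until $\operatorname{conv}\{p_m,\dots,p_k\}$ contains a point $x$ with $\|\pi x-q\|<1/m$, and it outputs $x$ until the next round ends. With a correct guess, every round ends. The outputs are bounded, and all their cluster points lie in the singleton $Z\cap\pi^{-1}(q)$. ∎

So far a method has known $C$ completely, but has seen $\varphi$ only at points returned by the resolvent. The last theorem allows evaluations everywhere, with $C$ given through its projection.

Let $\mathcal P$ be the class of pairs $(C,\varphi)$ in which $C\subset[0,1]^3$ is a convex body meeting the plane $K=\mathbb R^2\times\{0\}$, and $\varphi$ is convex and continuous on $C$ and equals $+\infty$ elsewhere. A *full query* is a pair $(q,r)\in\mathbb R^3\times(0,\infty)$. Its answer consists of the projection $P_Cq$, the proximal point $T_r^{0,\varphi}q$ and the germ of $\varphi$ at $q$. The germ determines the value, all subgradients and all derivatives that exist at $q$. Methods are defined as before, except that they make full queries and do not know $C$ in advance.

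**Theorem 3.4** (Nonconvergence theorem with function values) *For every randomized method making full queries and every $\delta>0$, there is $(C,\varphi)\in\mathcal P$ on which the outputs converge to a minimizer of $\varphi$ over $C\cap K$ with probability less than $\delta$.*

**Proof** For irrational $t\in(0,1)$, let $I_k(t)$ be the closed dyadic interval of length $2^{-k}$ containing $t$. Put

$$C_t=\{u\in[0,1]^3:u_3\ge2^{-k}\operatorname{dist}(u_2,I_k(t))\text{ for all }k\ge1\}.$$

This is a convex body, and $C_t\cap K=[0,1]\times\{t\}\times\{0\}$.

Let $\Sigma=\mathbb Q\cap[0,1]$ and $a\in\Sigma^{\mathbb N}$. Using Lemma 2.5 with $H=\mathbb R$ and $R=1$, define

$$\varphi_{a,t}(u)=\sup_{k\ge0}\{\Phi_k^a(u_1)-ku_3\}-\sqrt{u_3},\qquad u\in C_t .$$

As in Lemma 2.6(1), this function is convex and continuous. Its set of minimizers over $C_t\cap K$ is $\operatorname{core}a\times\{t\}\times\{0\}$.

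*Step 1: if $q_2\ne t$, the answer to $(q,r)$ is constant near $(a,t)$.* Let $\eta>0$. On the open half-space $\{u_3>\eta\}$, the constraints with $2^{-k}\le\eta$ and the terms with $k\eta\ge2$ are redundant. So, within this half-space, the set and the function are the same for all pairs near $(a,t)$. Local minimizers of convex functions are global. This settles the germ when $q_3>0$, and it settles the proximal point and the projection whenever their third coordinates are positive.

If $q_3\le0$, then $q\notin C_{t'}$ for all $t'$ near $t$, and the germ is identically $+\infty$.

It remains to show that a point $u\in C_t$ with $u_3=0$ is neither the proximal point nor the projection. It is not a proximal point, because $\varphi_{a,t}(u+(0,0,s))\le\varphi_{a,t}(u)-\sqrt s$ for $0<s\le1$.

Suppose that it is the projection. For each $k$ and all small $|s|$, we have $t+s\in I_k(t)$, and hence $u+(0,s,2^{-k}|s|)\in C_t$. The projection inequality gives $|q_2-t|\le2^{-k}|q_3|$ for every $k$. This contradicts $q_2\ne t$.

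*Step 2: choice of $t$.* Let $\mathcal R$ be a countable dense set of pairs $(a',t')$. For each such pair and each $n$, the second coordinate of the $n$th query point is a random variable with at most countably many atoms. Fix an irrational $t\in(0,1)$ that is not an atom of any of them. After discarding a null set of seeds, no run on a pair in $\mathcal R$ makes a query with $q_2=t$.

For the remaining seeds, no run on any pair $(a,t)$ makes such a query either. Otherwise consider the first one. By Step 1 and induction, all earlier answers are the same for a nearby pair in $\mathcal R$. The run on that pair would make the same query, a contradiction.

*Step 3: conclusion.* For this $t$, Steps 1 and 2 show that all outputs are locally constant in $a$. Apply Lemmas 2.7 and 2.8(1) to their first coordinates. ∎

**Remark** The functions constructed above have infinite slope at the feasible set, so our negative results do not concern Lipschitz data. We also do not treat the case, possible only in infinite dimensions, in which $E$ is a linear subspace that is not closed.

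## References

[1] J. Ye, Weak and strong convergence theorems for split generalized mixed equilibrium problem, *Ann. of Appl. Math.*, **32**(2016), 54-68.

[2] Z.H. He, The split equilibrium problem and its convergence algorithms, *J. Inequal. Appl.*, **2012**(2012), Article 162.

[3] R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[4] H. Attouch, H. Brezis, Duality for the sum of convex functions in general Banach spaces, in: Aspects of Mathematics and its Applications, North-Holland, 1986, 125-133.

[5] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[6] L.M. Briceño-Arias, A Douglas–Rachford splitting method for solving equilibrium problems, *Nonlinear Anal.*, **75**(2012), 6053-6059.

[7] L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, *J. Optim. Theory Appl.*, **158**(2013), 460-479.

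[8] B.C. Vũ, A splitting algorithm for dual monotone inclusions involving cocoercive operators, *Adv. Comput. Math.*, **38**(2013), 667-681.

[9] A. Alotaibi, P.L. Combettes, N. Shahzad, Best approximation from the Kuhn–Tucker set of composite monotone inclusions, *Numer. Funct. Anal. Optim.*, **36**(2015), 1513-1532.

[10] E.K. Ryu, Y. Liu, W. Yin, Douglas–Rachford splitting and ADMM for pathological convex optimization, *Comput. Optim. Appl.*, **74**(2019), 747-778.

[11] R. Andrews, J. Carpentier, A. Taylor, Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms, arXiv:2506.22428.

[12] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.*, **195**(2022), 553-603.

[13] O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.*, **29**(1991), 403-419.

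[14] H.S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.*, **57**(2004), 35-61.

[15] M.N. Bùi, P.L. Combettes, The Douglas–Rachford algorithm converges only weakly, *SIAM J. Control Optim.*, **58**(2020), 1118-1120.

[16] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.*, **26**(2001), 248-264.

[17] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.*, **341**(2008), 276-286.

[18] E. Neumann, Computational problems in metric fixed point theory and their Weihrauch degrees, *Log. Methods Comput. Sci.*, **11**:4(2015); arXiv:1506.05127.

[19] J. Ben-Artzi, M.J. Colbrook, A.C. Hansen, O. Nevanlinna, M. Seidel, Computing spectra: on the solvability complexity index hierarchy and towers of algorithms, arXiv:1508.03280.

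[20] J. Boos, Classical and Modern Methods in Summability, Oxford University Press, 2000.

[21] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[22] K. de Leeuw, E.F. Moore, C.E. Shannon, N. Shapiro, Computability by probabilistic machines, in: Automata Studies, Princeton University Press, 1956, 183-212.

[23] A. Chambolle, T. Pock, On the ergodic convergence rates of a first-order primal-dual algorithm, *Math. Program.*, **159**(2016), 253-287.

[24] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63**(1994), 123-145.

[25] P.L. Combettes, S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.*, **6**(2005), 117-136.
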